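# Identifying Mixtures of Hypergraph Laplacians from a Few Incomplete Sensor Records

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of hypergraph Laplacians couples the sensors of a network through one weight per interaction order. Wu et al. (2026) gave a condition under which these weights can be read from the full spatial operator, but that operator is never observed. We prove that, in their Gaussian model, weights that are identifiable from the operator are also identifiable from incomplete noisy readings. With $S$ weights, the records of at most $2S$ suitable sensors suffice. All other sensors may be silent, and no two sensors need ever report at the same time. On a bounded parameter set, each of these sensors needs only $O(\log(1/\gamma))$ readings, where $\gamma$ measures the conditioning of their co-membership vectors. The bound has no other dependence on the network, and its order is optimal. An explicit estimator recovers all parameters from one realization, with squared error inversely proportional to the pooled pairwise evidence. For free pairwise weights both guarantees fail: the number of readings must grow linearly with the network, and the rate can be slower than any prescribed power of the window length.

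## 1 Introduction

Detectors in a traffic network fail for hours or days at a time, and their missing values must then be inferred from other detectors. The mixture of hypergraph Laplacians (MoHL) of Wu et al. (2026) does this with a few shared weights, one for the road graph and one for each order of sensor groups. The weights determine the imputation inside long gaps, and they are also used to interpret the network. Both uses presume that the data determine them.

Theorem 1 of Wu et al. addresses this point for the operator. It shows that distinct weights give distinct operators, provided that each component of the mixture has a suitable *witness pair* of sensors. An analyst, however, sees only part of one noisy random field. Unobserved sensors create indirect couplings among the observed ones, and these can imitate a direct coupling exactly. We construct mixtures that satisfy the witness condition and still cannot be told apart, even though every witness sensor reports at every step.

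We show how much data removes this obstruction. The direct coupling of two sensors is a linear function of their lagged covariance *continued analytically to negative lags*, whatever the rest of the network does. Extrapolation from $k$ observed lags computes this continuation with an error exponentially small in $k$. When weights are shared, the error is a contraction in the unknown parameters and can be removed completely.

**Contributions.** **(1) Identifiability from the data.** In a network of $N$ sensors, any $2N+1$ readings of each witness sensor identify all parameters. If every sensor has that many readings or none, we characterize exactly which parameters give the same law (Theorem 1). **(2) A cost independent of the network size.** On bounded parameter sets, $O(\log(1/\gamma))$ readings per witness sensor suffice, and a globally convergent estimator attains the parametric rate under general deterministic masks (Theorem 2). **(3) Matching lower bounds.** Neither the rate nor the order $\log(1/\gamma)$ can be improved (Proposition 2, Theorem 3). **(4) Shared versus free weights.** On one support and one mask, sharing changes the exponent of the minimax rate (Theorem 4).

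## 2 Related Work

**Hypergraph regularization.** The reduction of a hypergraph Laplacian to a weighted graph goes back to Zhou et al. (2006) and Agarwal et al. (2006). The closest work to ours is Wu et al. (2026), from which we take the model, the groups and the co-membership vectors. Their identifiability theorem concerns the operator, and their Bayes-optimality theorem assumes the true weights. They compare shared and free weights through a linear-regression analog and through upper bounds on a validation loss. We know of no earlier theorem on identifying or estimating their weights from incomplete data. Shi and Mishne (2024) prove consistency for Cartesian product Laplacians and give an algorithm for structured missingness.

**Networks with hidden nodes.** Identification of undirected networks from the observed blocks of matrix powers is well studied (van Waarde et al., 2018). Our Theorem 1 reduces irregularly sampled noisy data to these blocks. For a symmetric autoregression with isotropic innovations, Chen et al. (2022) recover the observed block of the transition matrix from a difference of two lagged covariances. Vu et al. (2025) give finite-sample guarantees for moment estimators in that model, and Dalle and De Castro (2021) treat randomly sampled autoregressions. Santos et al. (2026) study graph Matérn fields under a bound on the influence of hidden nodes.

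We borrow from Chen et al. the idea of cancelling hidden nodes by combining lags. Here, however, the spatial operator involves the *inverse* of the transition matrix, and Theorem 4 shows that no fixed finite combination of lags recovers it.

**Inverse problems with finitely many measurements.** Alberti and Santacesaria (2019) recover a potential in a known finite-dimensional space by writing the measurements as a linear map plus a contraction. Our estimator uses their scheme. The new ingredients are the decomposition for lagged covariances, its uniformity over networks and masks, and the lower bounds. Our extrapolation lemma is a Müntz-type estimate in the spirit of von Golitschek (1983). The lower bounds are discrete relatives of the exponential instability found by Mandache (2001), although we construct the indistinguishable networks explicitly.

## 3 Problem Statement and Preliminaries

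### 3.1 Problem statement

**Data and observation model.** Let $L_1,\dots,L_p$ be known graph Laplacians on $N$ sensors, each of spectral norm one. Write $L(v):=\sum_s v_sL_s$, and let $L_{\rm path}$ be the Laplacian of the path on $T$ time steps. The signal $X\in\mathbb R^{N\times T}$ is centered Gaussian with precision operator
$$
U\mapsto BU+\lambda\,UL_{\rm path},\qquad B:=L(\alpha)+\mu I. \tag{1}
$$
A mask $M\in\{0,1\}^{N\times T}$ selects the observed cells $\Omega$. On them we see $Y_{i,t}=X_{i,t}+\xi_{i,t}$, with independent noise $\xi_{i,t}\sim\mathcal N(0,\sigma^2)$. This is the model of Theorem 2(b) of Wu et al., with $\lambda=\lambda_T/4$ and an unknown noise level. The mask is deterministic, or independent of $(X,\xi)$. A sensor without readings is *silent*, and $n_{ij}:=\sum_tM_{i,t}M_{j,t}$ counts joint readings.

**Problem formulation.** The unknown is $\theta=(\alpha,\mu,\lambda,\sigma^2)$, in the set $\Theta$ defined by $\alpha\ge0$, $\mu,\lambda>0$ and $\sigma^2\ge0$. For $\kappa\ge2$, put
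$$
\Theta_\kappa:=\{\theta\in\Theta:\ \|\alpha\|_1\le\kappa,\ \ \mu,\lambda\in[1/\kappa,\kappa],\ \ \sigma^2\le\kappa\}.
$$
Let $\mathbb P_\theta$ be the law of the readings. We call $\theta$ *identifiable* on a set if $\theta\mapsto\mathbb P_\theta$ is injective there.

**Problem 1 (Identification under structured missingness).** Determine which masks make $\theta$ identifiable, and how accurately one realization determines it.

### 3.2 Mixtures of hypergraph Laplacians

**The MoHL family.** Given a symmetric affinity matrix, each sensor forms an order-$s$ group with its $s-1$ strongest neighbors, provided that their affinities to it reach a threshold. Let $\mathcal H_s$ be the set of distinct such groups, for $2\le s\le S$. For a group $e$, let $P_e:=\operatorname{diag}(\mathbf 1_e)-\mathbf 1_e\mathbf 1_e^\top/|e|$.

The components of MoHL are the Laplacian of a prior adjacency $A$ and the sums $\sum_{e\in\mathcal H_s}P_e$ over nonempty orders. They are divided by their spectral norms $\rho_0$ and $\rho_s$. Thus $p\le S$, and for $i\ne j$,
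$$
-L(\alpha)_{ij}=\frac{\alpha_0}{\rho_0}A_{ij}+\sum_s\frac{\alpha_s}{s\rho_s}K^{(s)}_{ij}, \tag{2}
$$
where $K^{(s)}_{ij}$ counts the order-$s$ groups that contain $i$ and $j$. The *co-membership vector* of the pair is $(A_{ij},(K^{(s)}_{ij})_s)$.

Theorem 1(iii) of Wu et al. states that $\alpha\mapsto L(\alpha)$ is injective under the following condition.

> **(W)** There is a prior edge outside all groups. For each nonempty order $s$, there is a pair inside an order-$s$ group that is neither a prior edge nor inside a group of smaller order.

We call these $p$ pairs the *witness pairs*, and their endpoints the *witness sensors*. We replace (W) by a quantitative rank condition.

**Definition 1 (Margin).** The margin of a set $\mathcal P$ of $m\ge1$ pairs of distinct sensors is
$$
\gamma:=\min_{\|v\|_1=1}\Bigl(\frac1m\sum_{\{i,j\}\in\mathcal P}L(v)_{ij}^2\Bigr)^{1/2}.
$$

By (2), the margin is positive exactly when the co-membership vectors of $\mathcal P$ span $\mathbb R^p$. A Laplacian is determined by its off-diagonal entries. Hence $\alpha\mapsto L(\alpha)$ is injective if and only if some set of $p$ pairs has positive margin.

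**Lemma 1 (Margin of the witness pairs).** *Assume (W), with prior witness $\{i,j\}$. If each sensor lies in at most $\Delta$ groups of each order, the witness pairs satisfy*
$$
\gamma^{-1}\le\sqrt S\,\bigl(\rho_0/A_{ij}+(1+S\Delta)^{S-1}\bigr).
$$

All proofs are in Appendix A.

## 4 Identifying the Mixture from Incomplete Data

The results of this section hold for arbitrary components $L_1,\dots,L_p$.

### 4.1 Identifiability under arbitrary gaps

**Theorem 1 (Exact identifiability).** *Let $O$ be a nonempty set of sensors, each with at least $2N+1$ readings at arbitrary times. Let $\theta,\theta'\in\Theta$.*

*(i) If $\mathbb P_\theta=\mathbb P_{\theta'}$, then*
$$
(\mu,\lambda,\sigma^2)=(\mu',\lambda',\sigma'^2),\qquad (L(\alpha)^r)_{OO}=(L(\alpha')^r)_{OO}\quad(1\le r<2N). \tag{3}
$$
*If all sensors outside $O$ are silent, the converse holds.*

*(ii) If some set of pairs inside $O$ has positive margin, then $\theta$ is identifiable on $\Theta$. Under (W), it suffices that $O$ contains the at most $2S$ witness sensors.*

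*(iii) If $O$ contains every sensor, then $\theta$ is identifiable on $\Theta$ if and only if $\alpha\mapsto L(\alpha)$ is injective.*

Equal operators give equal laws when the other parameters agree, so part (ii) contains the identifiability statement of Wu et al. It holds even if $n_{ij}=0$ for every pair. For their networks of 100 sensors it asks for 201 readings per witness sensor, which is less than one day of five-minute data.

### 4.2 A cost independent of the network size

Sharing can replace $2N+1$ by a much smaller number, provided that short lags are observed.

**Definition 2 (Lagged evidence).** Fix an integer *depth* $n\ge1$ and a *spacing* $D\ge1$. For sensors $i,j$, possibly equal, put
$$
J_{ij}(h):=\{t:\ n<t,\ \ t+h\le T-n,\ \ M_{i,t}=M_{j,t+h}=1\}.
$$
The ordered pair $(i,j)$ has *evidence* $w>0$ if there are distinct positive integers $h_1,\dots,h_n$ with $h_r\le Dr$ and $|J_{ij}(h_r)|\ge w$. Let $V$ be the set of endpoints of $\mathcal P$. The set $\mathcal P$ has evidence $w$ if each of its pairs does, in at least one order, and $(i,i)$ does for every $i\in V$.

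Write $\widehat X(\theta):=\mathbb E_\theta[X\mid Y]$ for the Bayes imputation at $\theta$.

**Theorem 2 (Identification and estimation from few sensors).** *For every $\kappa\ge2$ and $D\ge1$ there is a constant $C=C(\kappa,D)$ with the following property. Let $\mathcal P$ be a set of $m$ pairs with margin $\gamma>0$. Suppose that it has evidence $w$ at spacing $D$ and at a depth*
$$
n\ge C\log(1/\gamma).
$$

*(i) The parameter $\theta$ is identifiable on $\Theta_\kappa$.*

*(ii) For every $\theta\in\Theta_\kappa$, the estimator of Section 4.3 satisfies*
$$
\bigl(\mathbb E_\theta\|\hat\theta-\theta\|_1^4\bigr)^{1/2}\le\frac{\gamma^{-C}}{mw}.
$$

*(iii) For every $\theta\in\Theta_\kappa$, its excess imputation risk satisfies*
$$
\frac1{NT}\Bigl(\mathbb E_\theta\|\widehat X(\hat\theta)-X\|_F^2-\mathbb E_\theta\|\widehat X(\theta)-X\|_F^2\Bigr)\le\frac{\gamma^{-C}}{mw}.
$$

The constant does not depend on $N$, $T$, $p$ or the components, and nothing is assumed about the mask outside $V$. By Lemma 1, the required depth under (W) is $O(S\log(S\Delta)+\log(\rho_0/A_{ij}))$. The product $mw$ is the evidence pooled over all pairs of $\mathcal P$.

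**Proposition 1 (Evidence of common masks).** *At depth $n$, the following hold.*

*(a) (One short window.) If the sensors of $V$ report on the same $n+w$ consecutive steps in $(n,T-n]$, then $\mathcal P$ has evidence $w$ with $D=1$.*

*(b) (Arbitrary gaps.) If $n_{ij}\ge\delta T$ on $\mathcal P$ and $T\ge4n/\delta$, then $\mathcal P$ has evidence $\delta^2T/(64n)$ with $D=8/\delta$.*

*(c) (Scattered dropout.) Suppose that cells are observed independently with probability $\pi$, and that $T\ge6n$. With probability at least $1-3mn\,e^{-T\pi^2/32}$, the set $\mathcal P$ has evidence $T\pi^2/8$ with $D=1$.*

*(d) (No joint readings.) If the $q=|V|$ sensors report in turn with period $q$, and $T\ge6qn$, then $\mathcal P$ has evidence $T/(2q)$ with $D=q$.*

By (a), $O(\log(1/\gamma))$ readings per sensor identify $\theta$. By (b), the squared error is at most $\gamma^{-C(\kappa,\delta)}/\sum_{\mathcal P}n_{ij}$, however the gaps are placed.

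### 4.3 The lag-extrapolation estimator

**Negative lags.** Define
$$
H:=\operatorname{arcosh}\Bigl(I+\frac{B}{2\lambda}\Bigr),\qquad \Gamma_d:=\lambda^{-1}e^{-dH}(2\sinh H)^{-1}\quad(d\in\mathbb Z).
$$
Away from the ends of the window, the covariance of $X$ at lag $h$ is close to $\Gamma_{|h|}$ (Lemma 2). The matrices with $d<0$ are not covariances of $X$, but they reveal the parameters. Since $\sinh2H=2\sinh H\cosh H$,
$$
\Gamma_{-1}-\Gamma_1=I/\lambda,\qquad \Gamma_{-2}-2\Gamma_{-1}+2\Gamma_1-\Gamma_2=B/\lambda^2. \tag{4}
$$
These identities hold entry by entry, so they need no readings from other sensors. Their right-hand sides are linear in
$$
\eta=(\eta_\alpha,\eta_\mu,\eta_\lambda,\eta_\sigma):=(\alpha/\lambda^2,\ \mu/\lambda^2,\ 1/\lambda,\ \sigma^2).
$$

**Step 1: extrapolation.** We use the first $k\le n$ lags of Definition 2, where $k$ is of order $\log(1/\gamma)$ and is fixed in Appendix A.4. With the Lagrange coefficients $\ell_r(d):=\prod_{r'\le k,\,r'\ne r}(d-h_{r'})/(h_r-h_{r'})$, put
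$$
\widehat\Gamma_{ij}(d):=\sum_{r=1}^k\frac{\ell_r(d)}{|J_{ij}(h_r)|}\sum_{t\in J_{ij}(h_r)}Y_{i,t}Y_{j,t+h_r},\qquad |d|\le2.
$$
Let $\hat b_{ij}:=\widehat\Gamma_{ij}(-2)-2\widehat\Gamma_{ij}(-1)+2\widehat\Gamma_{ij}(1)-\widehat\Gamma_{ij}(2)$. Let $\hat v_i$ be the average of $Y_{i,t}^2$ over $t\in J_{ii}(h_1)$.

**Step 2: pooling.** Define $Z=(Z_\alpha,Z_\mu,Z_\lambda,Z_\sigma)$ by
$$
\begin{aligned}
Z_\alpha&:=\operatorname*{arg\,min}_{v\in\mathbb R^p}\sum_{\mathcal P}\bigl(\hat b_{ij}-L(v)_{ij}\bigr)^2,&
Z_\mu&:=\operatorname*{avg}_{i\in V}\bigl(\hat b_{ii}-L(Z_\alpha)_{ii}\bigr),\\
Z_\lambda&:=\operatorname*{avg}_{i\in V}\bigl(\widehat\Gamma_{ii}(-1)-\widehat\Gamma_{ii}(1)\bigr),&
Z_\sigma&:=\operatorname*{avg}_{i\in V}\bigl(\hat v_i-\widehat\Gamma_{ii}(0)\bigr).
\end{aligned} \tag{5}
$$

**Step 3: bias removal.** The bias $\beta(\eta):=\mathbb E_\eta Z-\eta$ is a known function, computable from (1). Let $\mathcal K$ be the polytope
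$$
\eta_\alpha\ge0,\quad\|\eta_\alpha\|_1\le\kappa^3,\quad\eta_\mu\in[\kappa^{-3},\kappa^3],\quad\eta_\lambda\in[\kappa^{-1},\kappa],\quad\eta_\sigma\in[0,\kappa].
$$
The estimator $\hat\theta$ corresponds to the fixed point of
$$
\eta\mapsto\operatorname{proj}_{\mathcal K}\bigl(Z-\beta(\eta)\bigr), \tag{6}
$$
where the projection is Euclidean. We prove that (6) is $\frac12$-Lipschitz, so iterating it converges geometrically from every starting point in $\mathcal K$.

## 5 Limits of Identification

### 5.1 The rate

**Proposition 2 (Minimax lower bounds).** *(a) For all components and every nonempty mask,*
$$
\inf_{\hat\alpha}\sup_{\Theta_\kappa}\mathbb E\|\hat\alpha-\alpha\|_1^2\ge\frac1{16|\Omega|}.
$$
*(b) For $N$ divisible by four, there is a MoHL family with a set of $m=N$ pairs of margin $1/4$ whose minimax risk, under independent observation with probability $\pi$, is at least $\frac1{16}\min\{1,1/(mT\pi^2)\}$.*

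For fixed $\kappa$, $D$ and $\gamma$, part (a) matches Theorem 2 whenever $|\Omega|=O(mw)$. Part (b) matches it under scattered dropout, including the dependence on $\pi$, once $T\pi^2$ exceeds a large enough multiple of $\log N$.

### 5.2 The number of readings

**Theorem 3 (Logarithmic depth is necessary).** *There is an absolute constant $C_0$ with the following property. For all $k,T\ge1$ and $\kappa\ge16$, there is a MoHL family with $S=3$ and $N\le C_0^k$ that satisfies (W) with margin $\gamma\ge C_0^{-k}$. It has parameters $\theta,\theta'\in\Theta_\kappa$ with $\|\alpha-\alpha'\|_1\ge1$ such that*
$$
\mathbb P_\theta=\mathbb P_{\theta'}\ \text{ if }T\le k,\qquad\text{and}\qquad \mathrm{KL}(\mathbb P_\theta,\mathbb P_{\theta'})\le C_0T(4/\kappa)^{2k}, \tag{7}
$$
*when the six witness sensors report at every step and all other sensors are silent.*

This mask has evidence $T-3n$ at depth $n$ and spacing one. Taking $T=k$ shows that the depth in Theorem 2 must be at least $k/3\ge\log(1/\gamma)/(3\log C_0)$.

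The second part of (7) keeps the minimax risk above a constant until $T$ is of order $(\kappa/4)^{2k}$. A power of $1/\gamma$ is therefore necessary in Theorem 2(ii), and its exponent must be at least $2\log(\kappa/4)/\log C_0$.

### 5.3 Shared versus free weights

**Theorem 4 (Free weights).** *For all $k,T\ge1$ and $\kappa\ge16$, there are two weighted graphs with the same support on $N=2k+4$ sensors, with Laplacian norms at most $4$, whose weights on one edge $\{u,v\}$ differ by at least $C_0^{-k}$. With $(\mu,\lambda,\sigma^2)=(6,1/\kappa,1)$, their laws satisfy (7) when $u$ and $v$ report at every step and all other sensors are silent.*

*Consequently, for every $\epsilon>0$ there is a $\kappa$ such that, for all large $T$, estimating this one free weight on a known support of $O(\log T)$ sensors has minimax squared error at least $T^{-\epsilon}$.*

Free weights are the case of one component per edge. The first statement shows that (3) can fail with $N/2-2$ readings, so the linear order in Theorem 1(i) is optimal.

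For a comparison on the same support and mask, use the first graph as a single shared component. Its edge $\{u,v\}$ has weight one, and hence margin at least $1/4$. Theorem 2 then gives squared error $O(1/T)$ for every fixed $\kappa$.

## 6 Conclusion

Whenever the MoHL operator determines its weights, the incomplete records of at most $2S$ sensors determine them too. On bounded parameter sets, the worst-case number of readings per sensor is of exact order $\log(1/\gamma)$. The estimation error decreases with the evidence pooled over pairs.

These results assume the static Gaussian model with fixed groups. They do not cover groups selected from the same readings, the evidence-adaptive gate, or the validation-based training of Wu et al. Our constants are not optimized, and we have not tested the estimator on traffic data. The best exponent of $\gamma$ as a function of $\kappa$ remains open.

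## References

- S. Agarwal, K. Branson and S. Belongie (2006). Higher order learning with graphs. *ICML*.
- G. S. Alberti and M. Santacesaria (2019). Calderón's inverse problem with a finite number of measurements. *Forum of Mathematics, Sigma* 7. arXiv:1803.04224.
- Y. Chen, Z. Wang and X. Shen (2022). An unbiased symmetric matrix estimator for topology inference under partial observability. arXiv:2203.15500.
- G. Dalle and Y. De Castro (2021). Minimax estimation of partially-observed vector autoregressions. arXiv:2106.09327.
- C. de Boor (2005). Divided differences. *Surveys in Approximation Theory* 1.
- N. Mandache (2001). Exponential instability in an inverse problem for the Schrödinger equation. *Inverse Problems* 17.
- A. Santos, T. Santos, C. Rodrigues and J. M. F. Moura (2026). The powers of precision: structure-informed detection in complex systems. arXiv:2601.21170.
- C. Shi and G. Mishne (2024). Learning Cartesian product graphs with Laplacian constraints. arXiv:2402.08105.
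- A. B. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- H. J. van Waarde, P. Tesi and M. K. Camlibel (2018). Identifiability of undirected dynamical networks: a graph-theoretic approach. arXiv:1803.05247.
- M. von Golitschek (1983). A short proof of Müntz's theorem. *Journal of Approximation Theory* 39.
- M. Vu, A. Y. Lokhov and M. Vuffray (2025). Symmetric linear dynamical systems are learnable from few observations. arXiv:2512.05337.
- K. Wu, S. Li, Z. Li, Z. Fan, X. Li and Y. Zhou (2026). Learning higher-order interactions from incomplete spatiotemporal data with mixtures of hypergraph Laplacians. arXiv:2605.17316.
- D. Zhou, J. Huang and B. Schölkopf (2006). Learning with hypergraphs: clustering, classification, and embedding. *NeurIPS*.

# Appendix

## A Proofs

Matrix norms without a subscript are spectral norms. The positive constants $c,C$ may change from line to line. They depend only on $(\kappa,D)$ in A.1–A.4 and are absolute afterwards. We use three standard facts.

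- **(F1)** If $Y\sim\mathcal N(0,\Sigma)$ and $W=Y^\top QY-\mathbb E\,Y^\top QY$, then $(\mathbb EW^4)^{1/2}\le8\|\Sigma\|^2\|Q\|_F^2$. Indeed, diagonalization gives $W=\sum a_i(g_i^2-1)$ with independent standard normal $g_i$ and $\sum a_i^2\le\|\Sigma\|^2\|Q\|_F^2$, and $\mathbb EW^4\le60(\sum a_i^2)^2$.
- **(F2)** If $\Sigma,\Sigma'\succeq I$, the centered Gaussians with these covariances have divergence at most $\frac12\|\Sigma-\Sigma'\|_F^2$. Indeed, their symmetrized divergence is $\frac12\operatorname{tr}[\Sigma'^{-1}(\Sigma-\Sigma')\Sigma^{-1}(\Sigma-\Sigma')]$.
- **(F3)** If two laws have divergence at most $1/2$ and their parameters are at distance $a$, every estimator has mean squared error at least $a^2/16$ under one of them. This is Le Cam's bound with Pinsker's inequality (Tsybakov, 2009, Chapter 2).

### A.1 The covariance of the field

**Lemma 2 (Lagged covariance).** *For $t\le t'$, the covariance of columns $t$ and $t'$ of $X$ is $\lambda^{-1}g_{t,t'}(H)$, where*
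$$
\begin{aligned}
g_{t,t'}(\omega)&=\frac{\cosh((t-\frac12)\omega)\,\cosh((T+\frac12-t')\omega)}{\sinh\omega\,\sinh T\omega}\\
&=\frac{e^{-(t'-t)\omega}}{2\sinh\omega}\cdot\frac{(1+e^{-(2t-1)\omega})(1+e^{-(2T+1-2t')\omega})}{1-e^{-2T\omega}}.
\end{aligned} \tag{8}
$$

*Proof.* On an eigenvector of $H$ with eigenvalue $\omega>0$, the precision (1) acts as $\lambda[L_{\rm path}+(2\cosh\omega-2)I]$. The functions $a(t)=\cosh((t-\frac12)\omega)$ and $b(t)=\cosh((T+\frac12-t)\omega)$ solve the recurrence $f(t-1)+f(t+1)=2\cosh\omega\,f(t)$. They satisfy the boundary conditions $a(0)=a(1)$ and $b(T)=b(T+1)$.

The inverse of the bracketed matrix therefore has entries $a(t)b(t')$, divided by the constant Wronskian $a(t+1)b(t)-a(t)b(t+1)$. At $t=0$ this Wronskian equals $\sinh\omega\sinh T\omega$. Expanding in exponentials gives the second form. ∎

**Lemma 3 (Lipschitz dependence).** *For each $\kappa$ there is a compact interval $\mathcal I\subset(0,\infty)$ such that, for every $\phi\in C^2(\mathcal I)$, the map $\theta\mapsto\lambda^{-1}\phi(H)$ is $C\|\phi\|_{C^2(\mathcal I)}$-Lipschitz from $(\Theta_\kappa,\|\cdot\|_1)$ to the spectral norm.*

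*Proof.* The matrix $B/\lambda$ is $C$-Lipschitz in $\theta$ and has spectrum in $[\kappa^{-2},2\kappa^2]$. Fix a smooth cutoff $\chi$ that equals one there and is supported in a compact subinterval of $(0,\infty)$. Let $\mathcal I$ be the image of that subinterval under $x\mapsto\operatorname{arcosh}(1+x/2)$. With $f(x):=\chi(x)\phi(\operatorname{arcosh}(1+x/2))$, we have $\phi(H)=f(B/\lambda)$.

For symmetric matrices, $f(Q)=\int\hat f(s)e^{\mathrm isQ}ds$ and $\|e^{\mathrm isQ}-e^{\mathrm isQ'}\|\le|s|\,\|Q-Q'\|$. By Cauchy–Schwarz and Plancherel,
$$
\int(1+|s|)|\hat f(s)|\,ds\le C(\|f\|_{L^2}+\|f''\|_{L^2})\le C\|\phi\|_{C^2(\mathcal I)}.
$$
This bounds both the norm and the Lipschitz constant of $\phi(H)$. The factor $\lambda^{-1}$ is also bounded and Lipschitz. ∎

### A.2 Proof of Theorem 1

*Step 1: counting zeros.* Let $f(s)=\sum_{l=1}^qa_l\cosh(\omega_ls)$ with distinct $\omega_l>0$. We recall why $q$ distinct positive zeros force all $a_l$ to vanish. This is clear for $q=1$. For $q>1$, put $u(s)=\cosh(\omega_qs)$. By Rolle's theorem, $f'u-fu'=u^2(f/u)'$ has $q-1$ positive zeros, and it also vanishes at $0$. Its derivative $u\,(f''-\omega_q^2f)$ therefore has $q-1$ positive zeros. By induction, $a_l(\omega_l^2-\omega_q^2)=0$ for $l<q$, and then $a_q=0$.

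*Step 2: spectral projectors.* Let $\Pi_\omega$ and $\Pi'_\omega$ be the spectral projectors of $H$ and $H'$, set to zero off their spectra. Assume $\mathbb P_\theta=\mathbb P_{\theta'}$ and take $i,j\in O$, possibly equal. Label them so that the last reading of $j$, at time $t'$, is no earlier than that of $i$.

Sensor $i$ has at least $2N$ readings at times $t<t'$. The noise does not enter $\operatorname{Cov}(Y_{i,t},Y_{j,t'})$, so at these times (8) gives
$$
\sum_\omega\Bigl(\frac{(\Pi_\omega)_{ij}}{\lambda}-\frac{(\Pi'_\omega)_{ij}}{\lambda'}\Bigr)\frac{\cosh((T+\frac12-t')\omega)}{\sinh\omega\sinh T\omega}\,\cosh\bigl((t-\tfrac12)\omega\bigr)=0.
$$
The sum has at most $2N$ terms. By Step 1, $(\Pi_\omega)_{OO}/\lambda=(\Pi'_\omega)_{OO}/\lambda'$ for every $\omega$.

*Step 3: parameters.* Summing a diagonal entry over $\omega$ gives $\lambda=\lambda'$. The least eigenvalue of $H$ is $\operatorname{arcosh}(1+\mu/(2\lambda))$, and its eigenspace contains $\mathbf 1$. It is therefore the least $\omega$ with $(\Pi_\omega)_{ii}>0$, which gives $\mu=\mu'$. Now $L(\alpha)^r$ and $L(\alpha')^r$ are the same function of $H$ and $H'$, so their $OO$ blocks agree. The variance of one reading then gives $\sigma^2=\sigma'^2$.

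*Step 4: converse and consequences.* Assume (3). Each covariance block of $X$ on $O$ is $f(L(\alpha))_{OO}$, for a function $f$ that does not depend on $\alpha$. On the union of the two spectra, $f$ agrees with a polynomial of degree below $2N$. The covariances on $O$ therefore agree, which completes (i). Part (ii) follows from (3) with $r=1$ and Lemma 1. Part (iii) follows from (3) with $r=1$ and from (1). ∎

### A.3 Extrapolation in the lag

**Lemma 4 (Extrapolation).** *Let $h_1,\dots,h_k$ be distinct positive integers with $h_r\le Dr$, and let $d\in\{-2,\dots,2\}$. On the interval of Lemma 3,*
$$
\sum_r|\ell_r(d)|\le C^k,\qquad \Bigl\|e^{-d\omega}-\sum_r\ell_r(d)e^{-h_r\omega}\Bigr\|_{C^2(\mathcal I)}\le Ce^{-ck}.
$$

*Proof.* Put $a_r=h_r-d$ and $D'=D+2$, so that $|a_r|\le D'r$. If $h_r$ is the $j$-th smallest lag, the denominator of $\ell_r(d)$ has absolute value at least $(j-1)!\,(k-j)!$. The numerator is at most $D'^kk!$ in absolute value. Hence $\sum_r|\ell_r(d)|\le k2^{k-1}D'^k$.

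If some $a_r$ is zero, the error vanishes. Otherwise, apply Newton's remainder and the Hermite–Genocchi formula (de Boor, 2005) to $s\mapsto e^{-s\omega}$. The error equals
$$
\Bigl(\prod_ra_r\Bigr)\int_{u\ge0,\ \sum u_r\le1}\omega^ke^{-\omega(d+\sum_ra_ru_r)}\,du.
$$
Differentiating at most twice in $\omega\in\mathcal I$ multiplies the integrand by a factor of size at most $Ck^2$. At most one $a_r$ is negative, and then it equals $-1$. Replacing it by $|a_r|$ costs a factor of at most $e^{2\omega}$. After the substitution $v=\omega u$, the error and its first two derivatives are bounded by
$$
Ck^2\int_{v\ge0,\ \sum v_r\le\omega}\prod_r|a_r|e^{-|a_r|v_r}\,dv=Ck^2\,\Pr\Bigl[\sum_r\frac{\varepsilon_r}{|a_r|}\le\omega\Bigr],
$$
where the $\varepsilon_r$ are independent standard exponential variables.

This probability is at most $\Pr[\sum_r\varepsilon_r/r\le D'\omega]$. The sum $\sum_{r\le k}\varepsilon_r/r$ has the law of the maximum of $k$ independent standard exponentials. The bound is thus $Ck^2(1-e^{-D'\omega})^k\le Ce^{-ck}$. ∎

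### A.4 Proof of Theorem 2

*Step 1: preliminary bounds.* We have
$$
\gamma\le\tfrac12,\qquad p\le\gamma^{-2},\qquad |V|\ge2\gamma^2m. \tag{9}
$$
The first holds because $|(L_s)_{ij}|\le\|L_s-I/2\|\le1/2$ for $i\ne j$. The second follows by averaging the squared expression in Definition 1 over $v\in\{\pm1/p\}^p$. For the third, every row of $L_1$ has Euclidean norm at most one, so $\gamma^2m\le\sum_{\mathcal P}(L_1)_{ij}^2\le|V|/2$.

The polytope $\mathcal K$ contains the image of $\Theta_\kappa$. The inverse map $\eta\mapsto\theta$ sends $\mathcal K$ into $\Theta_{\kappa^5}$ and is $C$-Lipschitz in $\ell_1$. We apply Lemmas 3 and 4 with $\kappa^5$ in place of $\kappa$.

*Step 2: the linear part.* The least-squares map in (5) sends $y\in\mathbb R^m$ to a vector $v$ whose fitted values have norm at most $\|y\|_2$. Hence
$$
\|v\|_1\le\gamma^{-1}m^{-1/2}\|y\|_2\le\gamma^{-1}\|y\|_\infty. \tag{10}
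$$
Also $|L(v)_{ii}|\le\|v\|_1$. So $Z$ is a linear function of the statistics $\widehat\Gamma_{ij}(d)$ and $\hat v_i$, with norm at most $C/\gamma$ from $\ell_\infty$ to $\ell_1$. By (4), this function returns exactly $\eta$ at the targets $(\Gamma_d)_{ij}$ and $(\Gamma_0)_{ii}+\sigma^2$.

*Step 3: the bias is a contraction.* For $s\ge0$ we have $\|e^{-s\omega}\|_{C^2(\mathcal I)}\le Ce^{-cs}$. If $n<t\le t+h\le T-n$, the second form of (8) therefore gives
$$
\Bigl\|g_{t,t+h}(\omega)-\frac{e^{-h\omega}}{2\sinh\omega}\Bigr\|_{C^2(\mathcal I)}\le Ce^{-cn}.
$$
Combine this with Lemma 4. The mean of each statistic differs from its target by an entry of $\lambda^{-1}\phi(H)$, where $\phi$ does not depend on $\theta$ and
$$
\|\phi\|_{C^2(\mathcal I)}\le C(e^{-ck}+C^ke^{-cn}).
$$
Lemma 3, Step 2 and $\sqrt{p+3}\le2/\gamma$ now give, on $\mathcal K$,
$$
\|\beta(\eta)-\beta(\eta')\|_2\le C\gamma^{-2}(e^{-ck}+C^ke^{-cn})\,\|\eta-\eta'\|_2.
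$$
Choose $k=\lceil C'\log(1/\gamma)\rceil$ and require $n\ge C''k$. Since $\gamma\le1/2$, large enough constants $C',C''$ make the prefactor at most $1/2$.

If $\mathbb P_\theta=\mathbb P_{\theta'}$, then $\eta+\beta(\eta)=\eta'+\beta(\eta')$, and so $\eta=\eta'$. This proves (i).

Projection is nonexpansive, so (6) has a unique fixed point $\hat\eta$. The true parameter satisfies $\eta=\operatorname{proj}_{\mathcal K}(\mathbb EZ-\beta(\eta))$. Subtracting the two equations gives
$$
\|\hat\eta-\eta\|_2\le2\|Z-\mathbb EZ\|_2. \tag{11}
$$

*Step 4: fluctuations.* The covariance of the readings has norm at most $1/\mu+\sigma^2\le2\kappa$. Each statistic of an ordered pair $(i,j)$ is a quadratic form in the readings. Its matrix is supported on the rows of sensor $i$ and the columns of sensor $j$. By Lemma 4, its squared Frobenius norm is at most $C^k/w$. Different pairs occupy disjoint blocks.

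By (10), each coordinate of $Z_\alpha$ is $\sum_{\mathcal P}a_{ij}\hat b_{ij}$ with $\sum a_{ij}^2\le1/(\gamma^2m)$. By (F1), its deviation from its mean has squared $L^4$ norm at most $C^k/(\gamma^2mw)$. An average of diagonal statistics over $V$ has the bound $C^k/(|V|w)$, which is no larger by (9). The term $L(Z_\alpha)_{ii}$ deviates from its mean by at most $\|Z_\alpha-\mathbb EZ_\alpha\|_1$.

Sum over the $p+3$ coordinates with Minkowski's inequality. Since $p\le\gamma^{-2}$ and $C^k\le\gamma^{-C}$, (11) and Step 1 give (ii).

*Step 5: imputation.* Let $\Sigma$ be the covariance of $X$ on all cells. Then $\widehat X(\theta)=\Sigma_{\cdot\Omega}(\Sigma_{\Omega\Omega}+\sigma^2I)^{-1}Y$. On $\Theta_{\kappa^5}$, the precision (1) is $C$-Lipschitz in $\theta$ and has spectrum in $[c,C]$. The resolvent identity gives
$$
\|\widehat X(\hat\theta)-\widehat X(\theta)\|_F\le C\|\hat\theta-\theta\|_1\|Y\|_2.
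$$
By orthogonality of conditional expectation, the difference of the two risks in (iii) equals $\mathbb E\|\widehat X(\hat\theta)-\widehat X(\theta)\|_F^2$. Cauchy–Schwarz, part (ii) and $(\mathbb E\|Y\|_2^4)^{1/2}\le CNT$ complete the proof. ∎

### A.5 Margins, masks and rates

*Proof of Lemma 1.* We have $\rho_s\le\Delta$, because $P_e\preceq\operatorname{diag}(\mathbf 1_e)$. Let $y$ be the largest absolute entry of $L(v)$ on a witness pair. The prior witness gives $|v_0|\le y\rho_0/A_{ij}$.

The witness of order $s$ involves only orders $s'\ge s$. There, the coefficient of $v_s$ has size at least $1/(S\Delta)$, and the others have size at most one. Hence $|v_s|\le S\Delta(y+\sum_{s'>s}|v_{s'}|)$. Downward induction gives $y+\sum_{s\ge2}|v_s|\le(1+S\Delta)^{S-1}y$. The root mean square over the witness pairs is at least $y/\sqrt S$. ∎

*Proof of Proposition 1.* For (a), take $h_r=r$. For (d), take the first $n$ positive lags in the required residue class modulo $q$. Each occurs at least $(T-2n-qn)/q-1\ge T/(2q)$ times.

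For (c), take $h_r=r$. There are at least $T/2$ admissible times for each lag. At least $T/4$ of them involve pairwise disjoint pairs of cells, also when $i=j$. The Chernoff bound gives failure probability at most $e^{-T\pi^2/32}$ for each of at most $3mn$ counts.

For (b), let $t_1<\dots<t_q$ be the joint reading times of a pair in $(n,T-n]$. Then $q\ge\delta T/2\ge2n$. Suppose that $h_1,\dots,h_{r-1}$ have been chosen, with $r\le n$. There are $q-r\ge\delta T/4$ differences $t_{s+r}-t_s$, and their sum is at most $rT$. So at least $\delta T/8$ of them are at most $8r/\delta$.

For each such $s$, one of the $r$ distinct lags $t_{s+1}-t_s,\dots,t_{s+r}-t_s$ has not yet been chosen. By pigeonhole, some new lag $h_r\le8r/\delta$ occurs for at least $\delta^2T/(64r)$ values of $s$. These lags serve for $(i,j)$, $(i,i)$ and $(j,j)$. ∎

*Proof of Proposition 2.* Set $\mu=\lambda=\sigma^2=1$. The covariances on all cells then differ by at most $\|\alpha-\alpha'\|_1$ in spectral norm. For (a), compare $\alpha=0$ with $\alpha'=(|\Omega|^{-1/2},0,\dots,0)$ and apply (F2) and (F3).

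For (b), take disjoint four-cycles whose edges alternate between unit prior edges and order-two groups. These $N$ edges have margin $1/4$. Compare $\alpha=(\frac12,\frac12+\epsilon)$ with $\alpha'=(\frac12+\epsilon,\frac12)$. On each cycle, $L(\alpha)$ has an orthonormal eigenbasis with entries $\pm\frac12$ and eigenvalues $0,\alpha_0,\alpha_2,\alpha_0+\alpha_2$. So every single sensor has the same autocovariance under both parameters.

Each covariance entry that differs is thus observed with probability $\pi^2$. By (F2), the laws of $(M,Y)$ have divergence at most $2\epsilon^2NT\pi^2$. Take $2\epsilon=\min\{1,(NT\pi^2)^{-1/2}\}$ and apply (F3). ∎

### A.6 Silent networks with a prescribed response

**Responses.** Call the reporting sensors *terminals*. The *response* $R(z)$ of a Laplacian $L$ is the Schur complement of $L+zI$ onto the terminals. Suppose that the terminals always report and that $\sigma^2=1$. Let $\tau_1,\dots,\tau_T\in[0,4)$ be the eigenvalues of $L_{\rm path}$. In its eigenbasis, the readings are independent vectors with laws $\mathcal N(0,R(\mu+\lambda\tau_l)^{-1}+I)$.

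Since $R(z)\succeq zI$, (F2) gives, for $\mu,\mu'\ge1$ and a common $\lambda$,
$$
\mathrm{KL}\le\frac12\sum_{l=1}^T\|R(\mu+\lambda\tau_l)-R'(\mu'+\lambda\tau_l)\|_F^2. \tag{12}
$$

**Banks.** Fix $k\ge1$. Put
$$
\nu_0=\frac1{4k},\qquad \nu_j=1+\frac{j-1}{k}\quad(1\le j\le k+1),\qquad f_\nu(z)=\frac{\nu z}{z+\nu}.
$$
Call $x\in(0,\nu_0^2/4)^{k+1}$ *admissible*. For each $j\ge1$, choose a unit vector $\phi\in\mathbb R^2$ with $\phi_1+\phi_2=\sqrt{x_j}$, and put
$$
G_j=\nu_0I+(\nu_j-\nu_0)\phi\phi^\top.
$$
Since $2\phi_1\phi_2=x_j-1$, the off-diagonal entry of $G_j$ lies in $(-1,0)$. Both entries of $G_j\mathbf 1=\nu_0\mathbf 1+(\nu_j-\nu_0)\sqrt{x_j}\,\phi$ lie in $(0,2\nu_0)$.

Join two silent sensors with weight $-(G_j)_{12}$, and attach them to a terminal with weights $G_j\mathbf 1$. Their block of the Laplacian is $G_j$. They add to the response
$$
\mathbf 1^\top\bigl[G_j-G_j(G_j+zI)^{-1}G_j\bigr]\mathbf 1=(2-x_j)f_{\nu_0}(z)+x_jf_{\nu_j}(z).
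$$
A *bank* consists of these $k+1$ pairs of sensors. Its contribution is
$$
F_x(z):=\sum_{j=1}^{k+1}\bigl[(2-x_j)f_{\nu_0}(z)+x_jf_{\nu_j}(z)\bigr],
$$
and its total attachment weight is $F_x(\infty)\le2$.

A bank is *shared* by terminals $u,v$ if each attachment weight is split equally between them. It then contributes $\frac12F_x(\infty)I-\frac14(F_x(\infty)-F_x(z))\mathbf 1\mathbf 1^\top$. This matrix has eigenvalue $\frac12F_x(z)$ on the *even* vector $(1,1)$ and $\frac12F_x(\infty)$ on the *odd* vector $(1,-1)$.

Let $x^*$ have all entries $\nu_0^2/8$, and write $F_*=F_{x^*}$.

**Lemma 5 (Prescribing a response).** *There is an absolute constant $C_1$ with the following property. Let $z_1,\dots,z_k\in[6,\frac{13}2]$, with repetitions allowed. Let $E$ be holomorphic near the disc $|z-6|\le1$ and real on the real axis, and let $e_\infty\in\mathbb R$. Suppose that $|E|\le C_1^{-k}$ on the disc and $|e_\infty|\le C_1^{-k}$. Then some admissible $x$ satisfies*
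$$
F_x(\infty)-F_*(\infty)=e_\infty,\qquad |F_x(z)-F_*(z)-E(z)|\le\prod_l|z-z_l|\quad\text{on }[6,\tfrac{13}2].
$$

*Proof.* Put $\epsilon=C_1^{-k}$, $q(z)=\prod_{j=0}^{k+1}(z+\nu_j)$ and $\widetilde E=Eq/z^2$. On the disc, $|\widetilde E|\le C^k\epsilon$. By Cauchy's formula, a divided difference of $\widetilde E$ of order $r$ at points of $[6,\frac{13}2]$ has size at most $2^{r+1}\sup|\widetilde E|$.

Let $P$ be the Hermite interpolant of $\widetilde E$ of degree below $k$ at the $z_l$, plus $e_\infty\prod_l(z-z_l)$. Newton's formula gives
$$
|P|\le C^k\epsilon\ \text{ on }[-2,0],\qquad |P-\widetilde E|\le C^k\epsilon\prod_l|z-z_l|\ \text{ on }[6,\tfrac{13}2]. \tag{13}
$$
The rational function $g=z^2P/q$ has at most simple poles, with $g(\infty)=e_\infty$ and $g(0)=g'(0)=0$. The function $f_\nu$ has residue $-\nu^2$, with $f_\nu(0)=0$ and $f_\nu'(0)=1$. Partial fractions therefore give
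$$
g=\sum_{j=0}^{k+1}c_jf_{\nu_j},\qquad c_j=-\frac{P(-\nu_j)}{q'(-\nu_j)},\qquad\sum_{j=0}^{k+1}c_j=0.
$$
For $j\ge1$,
$$
|q'(-\nu_j)|=(\nu_j-\nu_0)\frac{(j-1)!\,(k+1-j)!}{k^k}\ge\tfrac34(2e)^{-k}.
$$
So $|c_j|\le C^k\epsilon<\nu_0^2/8$ if $C_1$ is large. The vector with entries $x_j=x_j^*+c_j$ is then admissible, and $F_x-F_*=g$. Finally, $g-E=z^2(P-\widetilde E)/q$, and $z^2/q\le1$ on $[6,\frac{13}2]$. Enlarging $C_1$ if needed, (13) gives the claim. ∎

**Choice of nodes.** In the next two proofs, $\lambda=1/\kappa$. We choose $z_1,\dots,z_k\in[6,6+4\lambda]$ so that they include every $6+\lambda\tau_l$ if $T\le k$. At each point $z=6+\lambda\tau_l$, the product $\prod_r|z-z_r|$ is then at most $(4/\kappa)^k$, and it is zero if $T\le k$.

### A.7 Proof of Theorem 3

We first build one network from order-three groups, and then a prior graph that imitates it.

*Step 1: a core graph.* Take terminals $u,v$, joined with weight $a\ge0$. Add a shared bank with parameter $x$, and one private bank with parameter $y$ at each terminal. The even and odd eigenvalues of the response are
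$$
z+\tfrac12F_x(z)+F_y(z),\qquad z+2a+\tfrac12F_x(\infty)+F_y(z). \tag{14}
$$
Let $L^*$ and $R^*$ be the Laplacian and response at $a=0$ and $x=y=x^*$. This graph has $O(k)$ sensors and weighted degrees at most $3$.

*Step 2: a network of triangles.* Let $b=C_2^{-k}$ for a large absolute constant $C_2$, and let $\iota\in\{0,1\}$. Replace each core edge $\{i,j\}$ by $\lfloor|L^*_{ij}|/b\rfloor$ triangles, each consisting of $i$, $j$ and a new sensor. Add $\iota$ such triangles on $\{u,v\}$. If the core sensor $i$ lies in $t_i$ of these triangles, then $bt_i\le3+b$.

Next attach to $i$ a number $t_i'$ of *pendant* triangles, each with two new sensors. Take $t_i'$ maximal subject to $b(t_i+2t_i')\le4$. For $b\le1/3$ we have $t_i'\ge1$. Let $L^\triangle=3b\sum_eP_e$, summed over all triangles, so that each triangle gives weight $b$ to each of its pairs.

Eliminate the new sensors from $L^\triangle+\zeta I$, where $\operatorname{Re}\zeta\ge1$. A triangle on $\{i,j\}$ and a pendant triangle contribute, respectively,
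$$
b\begin{pmatrix}1&-1\\-1&1\end{pmatrix}+bI-\frac{b^2}{\zeta+2b}\mathbf 1\mathbf 1^\top
\qquad\text{and}\qquad 2b-\frac{2b^2}{\zeta+b}.
$$
The matrix left on the core is therefore $L^*+(\zeta+4)I+\mathcal E(\zeta)$, with $\mathcal E$ symmetric. In any row of $\mathcal E$, rounding and the triangle on $\{u,v\}$ contribute at most $Ckb$ in absolute value. The choice of $t_i'$ contributes at most $2b$, and the fractions at most $2b^2(t_i+t_i')\le8b$. Thus $\|\mathcal E(\zeta)\|\le Ckb$.

Put $z=\zeta+4$. On $|z-6|\le1$, the nonterminal block of $L^*+zI$ has an inverse of norm at most $1/5$, and $\|L^*\|\le6$. So the response $R^\triangle$ of $L^\triangle$ satisfies
$$
\|R^\triangle(z-4)-R^*(z)\|\le Ckb.
$$
This difference is holomorphic near the disc, real on the real axis, and invariant under exchanging $u$ and $v$. Call its even and odd eigenvalues $E_+(z)$ and $E_-(z)$.

*Step 3: an imitating prior graph.* Set $a=(1-\iota)b$. For large $C_2$, Lemma 5 applies twice with $e_\infty=0$. Choose $y$ for the target $E_--2a$, and choose $x$ for the target $2(E_+-E_-+2a)$. By (14), the response $R$ of the resulting core graph satisfies
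$$
\|R(z)-R^\triangle(z-4)\|\le\tfrac32\prod_l|z-z_l|\qquad\text{on }[6,\tfrac{13}2]. \tag{15}
$$
Use this core graph as the prior graph, with the new sensors isolated in it.

*Step 4: a MoHL family.* Take three disjoint copies, with $\iota=0,1,1$. Give affinity above the threshold to the pair $\{u,v\}$ of the second copy, and to every pair that lies in a triangle and contains a new sensor. All other pairs get affinity below the threshold. Rank the pairs above the threshold in this order:

1. the pair $\{u,v\}$ of the second copy;
2. the other two pairs of its triangle;
3. the pairs of one chosen pendant triangle at each core sensor;
4. all remaining pairs.

Each new sensor has exactly two neighbors above the threshold, so its order-three group is its own triangle. The order-three group of each core sensor is also one of the triangles. Hence $\mathcal H_3$ is exactly the set of triangles. The only pair of core sensors in $\mathcal H_2$ is $\{u,v\}$ in the second copy.

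The three terminal pairs are therefore witnesses for the prior graph, order two and order three, so (W) holds. We have $N\le Ck/b$, $\Delta\le N$ and $\rho_0\le8$, and the prior witness has weight $b$. For a large absolute $C_0$, this gives $N\le C_0^k$ and, by Lemma 1, $\gamma\ge C_0^{-k}$.

*Step 5: the two parameters.* Let $\lambda=1/\kappa$ and $\sigma^2=1$ in both, and set
$$
(\alpha_0,\alpha_2,\alpha_3,\mu)=(\rho_0,0,0,6),\qquad(\alpha_0',\alpha_2',\alpha_3',\mu')=(0,0,3b\rho_3,2).
$$
Then $L(\alpha)$ is the Laplacian of the prior graph, and $L(\alpha')$ equals $L^\triangle$ on each copy. The largest weighted degree of $L^\triangle$ lies in $[3,8]$, so $3\le\alpha_3'\le16$. Both parameters lie in $\Theta_\kappa$, and $\|\alpha-\alpha'\|_1\ge1$. Equations (12) and (15), with the choice of nodes, give (7). ∎

### A.8 Proof of Theorem 4

Join $u$ and $v$ with weight $a$, and add one shared bank with parameter $x$. This graph has $2k+4$ sensors. Its response has even and odd eigenvalues
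$$
z+\tfrac12F_x(z),\qquad z+2a+\tfrac12F_x(\infty).
$$
The first graph has $a=1$ and $x=x^*$. For the second, take $x$ from Lemma 5 with $E=0$ and $e_\infty=C_1^{-k}$, and put $a=1-e_\infty/4$.

The two graphs have the same support. Their weighted degrees are at most $2$, so their Laplacian norms are at most $4$. Their weights on $\{u,v\}$ differ by $C_1^{-k}/4\ge C_0^{-k}$, after enlarging $C_0$. The odd eigenvalues agree, and the even ones differ by at most $\frac12\prod_l|z-z_l|$ on $[6,\frac{13}2]$. Equation (12) and the choice of nodes give (7).

Finally, let $k$ be the least positive integer with $C_0T(4/\kappa)^{2k}\le1/2$. Then $k=O(\log T)$. By (F3), the minimax squared error for the weight of $\{u,v\}$ is at least
$$
\frac{C_0^{-2k}}{16}\ge c\,T^{-\log C_0/\log(\kappa/4)}.
$$
Choosing $\kappa$ with $\log C_0/\log(\kappa/4)<\epsilon$ completes the proof. ∎
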